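# On the Best Exponent in the Dvoretzky–Kiefer–Wolfowitz Inequality for the Empirical Kernel Distribution Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G$ be the distribution function of a symmetric function $h$ of $m\ge2$ independent observations from $F$, and let $G_n$ be its $U$-statistic estimator. Hoeffding's method bounds $P(\sup_t|G_n(t)-G(t)|\ge\epsilon)$ with the exponent $2n\epsilon^2/m$. We show that, for each $\epsilon\in(0,1)$, the best exponent valid for all $h$ and $F$ is $nI_m(\epsilon)$, where

$$I_m(\epsilon)=\min\Big\{a\log\frac ab+(1-a)\log\frac{1-a}{1-b}:\ a,b\in[0,1],\ a^m-b^m=\epsilon\Big\}.$$

The bound holds for every $n\ge m$, up to a factor polynomial in $n$. When $h$ is the maximum and $F$ is continuous, no consistent estimator, smoothed or not, has a larger exponent. We also find the best exponent of the form $cn\epsilon^2$, up to a factor polynomial in $n\epsilon^2/m$. The main step is a sharp form of Pinsker's inequality for samples of size $m$, whose proof uses a recent theorem on degrees in hypergraphs.

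## 1 Introduction and Background

Consider independent random vectors $X_1,X_2,\dots$ in $\mathbf R^k$ with common distribution $F$, and a symmetric measurable real function $h$ of $m\ge2$ arguments. The kernel distribution function $G(t)=P(h(X_1,\dots,X_m)\le t)$ is estimated by

$$G_n(t)=\binom nm^{-1}\sum_{i_1<\dots<i_m}\mathbf 1\big(h(X_{i_1},\dots,X_{i_m})\le t\big).$$

We write $D_n=\sup_t|G_n(t)-G(t)|$ for the error.

**Example 1.1: Kernels of degree two.** The kernels $(x_1+x_2)/2$ and $\|x_1-x_2\|$ lead to the Hodges–Lehmann estimator and to the distribution of interpoint distances.

**Example 1.2: Parallel systems.** If $h=\max(x_1,\dots,x_m)$, then $G=F^m$ is the life distribution of $m$ components in parallel. This kernel turns out to be the least favourable one.

For non-negative $h$, Chaubey and Sen (2013) smooth $G_n$ with Poisson weights:

$$\tilde G_n(t)=\sum_{j\ge0}e^{-\lambda_nt}\frac{(\lambda_nt)^j}{j!}\,G_n(j/\lambda_n).\tag{1.1}$$

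Their consistency theorems and rates rest on bounds for $D_n$. We ask how fast the probability of a given error can be guaranteed to vanish, for $G_n$, for $\tilde G_n$, or for any other consistent estimator.

For $m=1$, Dvoretzky, Kiefer and Wolfowitz (1956) and Massart (1990) give $P(D_n\ge\epsilon)\le2e^{-2n\epsilon^2}$, and the exponent is sharp. For general $m$, Hoeffding (1963) averages over $\nu=\lfloor n/m\rfloor$ disjoint blocks and obtains $e^{-2\nu\epsilon^2}$ for each tail at a fixed $t$. By the same device, Helmers, Janssen and Serfling (1988) bound $P(D_n\ge\epsilon)$ by a multiple of $(1+\sqrt\nu\,\epsilon)e^{-2\nu\epsilon^2}$. Ai, Chen, Kuželka and Wang (2026) replace $\nu$ by $n/m$ for a single finite-population $U$-statistic, and Arcones (1995) gives Bernstein-type bounds. For fixed $h$ and $F$, the large deviation theorems of Eichelsbacher and Löwe (1995) and Serfling and Wang (2000) express the exponent as an infimum over distributions. None of these results identifies the best exponent valid for all kernels.

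Write $K(Q,P)$ for the Kullback–Leibler divergence, and $\mathrm{kl}(a,b)$ for its value at Bernoulli laws with means $a$ and $b$. Define

$$I_m(\epsilon)=\min\{\mathrm{kl}(a,b):a^m-b^m=\epsilon\},\qquad c_m=\inf_{0<\epsilon<1}I_m(\epsilon)/\epsilon^2.\tag{1.2}$$

We prove that the best exponent is $nI_m(\epsilon)$, and that the best quadratic exponent is $c_mn\epsilon^2$, with $c_m>2/m$. Both facts rest on the inequality

$$K(Q,P)\ge I_m\big(\|Q^m-P^m\|\big),\tag{1.3}$$

where $Q^m$ and $P^m$ are product measures and $\|\cdot\|$ is the largest difference in the probability of an event. For $m=1$ this is the sharp form of Pinsker's inequality; see Fedotov, Harremoës and Topsøe (2003).

As $\epsilon\to0$, (1.3) reduces to a sharp bound on the variance of the first projection of an indicator kernel. That bound is known. It is due to Ahlswede and Katona (1978) for $m=2$ and follows from the recent preprint [16] for general $m$. A related bound for sums is stated by Li and Prokhorov (2024). We use the variance bound as an input. It does not itself supply the exponent, since $c_m$ is strictly smaller than the constant it suggests.

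Section 2 studies the two-point problem in (1.2), and Section 3 proves (1.3). Section 4 derives the bounds for $G_n$. Section 5 gives the lower bound and treats $\tilde G_n$. Section 6 has numerical examples, and Section 7 concludes.

## 2 The Exponent for Two-Point Distributions

For $y>0$ put

$$z=e^y-1,\qquad s=1-e^{-y},\qquad w=\log(y/s),\qquad \eta=1-e^{-w}.$$

Since $e^{-w}=\int_0^1e^{-ty}dt$, the function $w$ is increasing and $0<w\le y/2$. Since $z^2>y^2e^y$, the function $1/y-1/z$ decreases from $1/2$ to $0$. For $\beta>0$ let

$$J_*(\beta)=\max_{0\le a,b\le1}\{a^m-b^m-m\beta\,\mathrm{kl}(a,b)\}.$$

**Lemma 2.1** *The maximum is attained at exactly one point, given by*

$$r:=\frac ab=e^{w/m},\qquad u:=1-a=\frac{e^{w/m}-1}{z},\tag{2.1}$$

*where $y$ is the unique solution of $a^{m-1}=\beta y$. The map $\beta\mapsto y$ is a continuous decreasing bijection of $(0,\infty)$, and*

$$mu\le1/y-1/z<1/2.\tag{2.2}$$

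**Proof:** The maximum is positive, so $a>b>0$. Also $a<1$, because $\mathrm{kl}$ has infinite slope at $a=1$. Put $y=\log[a(1-b)/(b(1-a))]$. The stationarity equations are $a^{m-1}=\beta y$ and $b^{m-1}=\beta rs$, whence $r^m=y/s$. Together with $r=1+uz$, this gives (2.1).

Next, $muz\le e^w-1\le e^{y-w}-1=z/y-1$, which is (2.2). Regard (2.1) as defining $a$ for every $y>0$. Then $-u'\le ue^y/z$ and $(m-1)/a\le m$, so

$$y\frac{d}{dy}\log a^{m-1}\le mu\,\frac{ye^y}{z}\le\Big(1-\frac yz\Big)\frac{e^y}{z}<1.$$

Thus $a^{m-1}/y$ is strictly decreasing. It maps $(0,\infty)$ onto itself, since (2.2) gives $a^{m-1}\ge(m+1)/(2m)$. □

At the maximizer write $q_*=a^m$, $p_*=b^m$ and $\kappa_*=\mathrm{kl}(a,b)$. Then

$$q_*-p_*=q_*\eta,\qquad \kappa_*=\log r-uy,\qquad \beta-p_*=\beta re^{-y}.\tag{2.3}$$

The function $J_*$ is convex, with derivative $-m\kappa_*$. As $y$ runs over $(0,\infty)$, the difference $q_*-p_*$ takes every value $\epsilon\in(0,1)$, and maximality gives $I_m(\epsilon)=\kappa_*$. Hence

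$$I_m(\epsilon)=\max_{\beta>0}\frac{\epsilon-J_*(\beta)}{m\beta},\tag{2.4}$$

so $I_m$ is convex and continuous on $(0,1)$.

**Remark 2.1** As $y\to0$ we have $mu\to1/2$, $\kappa_*\sim auy^2/2$ and $\epsilon\sim a^my/2$. Therefore

$$mI_m(\epsilon)/\epsilon^2\to L_m:=(1-1/(2m))^{1-2m}\in(2,e).$$

For every $\epsilon\in(0,1)$, strict data processing and Pinsker's inequality give $mI_m(\epsilon)>\mathrm{kl}(q_*,p_*)\ge2\epsilon^2$. Also $I_m(\epsilon)\to\infty$ as $\epsilon\to1$. Hence $mc_m>2$.

Now fix $a=1-1/(2m)$ and let the log odds ratio $y$ of $a$ to $b$ tend to zero. A Taylor expansion gives

$$\frac{m\,\mathrm{kl}(a,b)}{(a^m-b^m)^2}=L_m\Big(1-\frac{m-1}{6m}\,y+O(y^2)\Big).$$

Thus $2<mc_m<L_m<e$.

**Lemma 2.2** *For every $y>0$:*

*(i) $s/2-(2-s)w+\eta\le\frac23\eta^2$;*

*(ii) $2w-1+y/z>s/3$;*

*(iii) there are numbers $A_1\ge1+ye^y/z$ and $0\le A_2\le z/(2y)$ such that*

$$xe^x\ge x+A_1(e^x-1-x)-A_2x^2\qquad(x\in\mathbf R),$$

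*with equality at $x=0$ and $x=y$.*

**Proof:** Expanding $1-\eta=\int_0^1(1-s)^tdt$ by the binomial series gives $\eta\ge\eta_0+s^3/24$, where $\eta_0=s/2+s^2/12$. Also $w\ge\eta+\eta^2/2+\eta^3/3$.

(i) It suffices to show $\phi(\eta)\ge0$, where

$$\phi(x)=(1-s)x+\Big(\frac53-\frac s2\Big)x^2+\frac{2-s}{3}x^3-\frac s2 .$$

Using $\eta_0^3\ge s^3/8+s^4/16$, we find

$$\phi(\eta_0)\ge\frac{s^3}{72}-\frac{13s^4}{432}-\frac{7s^5}{288}\ge-\frac{35}{864}s^3.$$

For $x\ge s/2$ we have $\phi'(x)\ge1-s+7s/6\ge1$. Hence $\phi(\eta)\ge s^3/864$.

(ii) We have $y/z=(1-s)e^w\ge(1-s)(1+w)$ and $w\ge s/2+5s^2/24$. The left side is therefore at least $(3-s)w-s\ge5s/12$.

(iii) Take

$$A_2=\frac{z^2-y^2e^y}{y(yz+2y-2z)}>0,\qquad A_1=1+\frac{ye^y+2yA_2}{z}.$$

The difference of the two sides then has double zeros at $0$ and $y$. Its third derivative $(x+3-A_1)e^x$ has one zero, so the difference has at most four zeros, counted with multiplicity. It is positive for large $x$, and hence non-negative everywhere.

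The bound $A_2\le z/(2y)$ is equivalent to $4(\cosh y-1)\le y^2+y\sinh y$, which holds term by term in the power series. □

## 3 A General Information Inequality for Product Measures

Put $\psi(x)=x^{2-1/m}-x^2$. We use the following asymptotic form of the theorem that cliques and their complements have the largest sum of squared degrees.

**Theorem 3.1** (Ahlswede and Katona 1978 for $m=2$; [16] for all $m$). *Fix $m$, and consider $m$-uniform hypergraphs on $N\to\infty$ vertices whose edge densities tend to $q$. Then*

$$\limsup\frac1N\sum_x\Big[\deg(x)\Big/\binom{N-1}{m-1}\Big]^2\le q^2+\max\{\psi(q),\psi(1-q)\}.$$

Let $Q$ be a distribution on a finite set $\mathcal X$, and let $B\subset\mathcal X^m$ be symmetric. Write $q=Q^m(B)$, and let $d_Q(x)$ be the $Q^{m-1}$-probability that $(x,X_2,\dots,X_m)\in B$. Replacing each point $x$ by about $NQ(x)$ vertices, we obtain from Theorem 3.1 that

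$$\mathrm{Var}_Q\,d_Q\le\max\{\psi(q),\psi(1-q)\}.\tag{3.1}$$

The function $\psi(x)/(x(1-x))=1-(1-x^{1-1/m})/(1-x)$ is increasing, so the maximum in (3.1) is $\psi(q)$ for $q\ge1/2$. The function $\psi$ is largest at $q_m=(1-1/(2m))^m>1/2$, and it is concave on $[q_m,1]$. By (2.2), $q_*\ge q_m$. Hence, for every $q\le q_*$,

$$\mathrm{Var}_Q\,d_Q\le\psi(q_*)+|\psi'(q_*)|(q_*-q),\qquad m|\psi'(q_*)|=a^{m-1}(1-2mu).\tag{3.2}$$

**Theorem 3.2** *For $m\ge2$, any probability measures $P,Q$ on a common measurable space, and any $\beta>0$,*

$$\|Q^m-P^m\|\le J_*(\beta)+m\beta K(Q,P).\tag{3.3}$$

*Consequently, the least value of $K(Q,P)$ subject to $\|Q^m-P^m\|=\epsilon\in(0,1)$ is $I_m(\epsilon)$. Also $K(Q,P)\ge c_m\|Q^m-P^m\|^2$, and $c_m$ is the best constant.*

**Proof:** The consequences follow from (2.4) and the two-point laws of Lemma 2.1.

Passing to a finite partition decreases $K$, and along suitable refining partitions the distance between the products converges to $\|Q^m-P^m\|$. So we may assume that the space is finite. The distance is attained on a symmetric set. Fix a symmetric set $B$, and put

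$$J(\beta)=\max_{P,Q}\{Q^m(B)-P^m(B)-m\beta K(Q,P)\},\qquad\Gamma=J-J_*.$$

We must show that $\Gamma\le0$.

*Step 1: Stationarity.* A maximizing pair exists by upper semicontinuity. Its members have the same support. Indeed $Q\ll P$, and if $Q(x)=0<P(x)$, then moving $Q$-mass $t$ to $x$ changes $K$ by $t\log t+O(t)$ and increases the objective. On this support put

$$\ell=\log(Q/P),\quad\kappa=E_Q\ell,\quad\kappa'=-E_P\ell,\quad v=\mathrm{Var}_Q\ell,$$

and let $q=Q^m(B)$, $p=P^m(B)$. The Lagrange conditions are

$$d_Q=q+\beta(\ell-\kappa),\qquad d_P=p+\beta(e^\ell-1).\tag{3.4}$$

Since $E_Qe^{-\ell}=1$, they imply

$$\beta^2v=\mathrm{Var}_Q\,d_Q,\qquad\kappa=\log E_Q\,e^{(q-d_Q)/\beta}.\tag{3.5}$$

The function $J$ is convex, and $J'=-m\kappa$ wherever it is differentiable. Starred symbols will refer to the two-point pair of Lemma 2.1 for the same $\beta$. That pair also satisfies (3.4), with $B$ the event that all $m$ coordinates equal the point of $Q$-mass $a$.

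*Step 2: Reduction to a differential inequality.* By (3.1) and (3.5), $\kappa\le e^{1/\beta}\psi(q_m)/(2\beta^2)$. As $\beta\to\infty$, we have $\kappa_*\sim auy^2/2\sim\psi(q_m)/(2\beta^2)$. Both $J$ and $J_*$ tend to zero by Pinsker's inequality. Integrating $\Gamma'=-m(\kappa-\kappa_*)$ from $\beta$ to $\infty$ gives

$$\limsup_{\beta\to\infty}\beta\Gamma(\beta)\le0.\tag{3.6}$$

We shall prove that

$$\Gamma(\beta)>0\quad\Longrightarrow\quad m\beta(\kappa-\kappa_*)<\Gamma(\beta).\tag{3.7}$$

It follows that $(\beta\Gamma)'>0$ almost everywhere on $\{\Gamma>0\}$. So if $\beta\Gamma$ were positive somewhere, it would increase from there on, contrary to (3.6).

Suppose that (3.7) fails. Put $\delta=\kappa-\kappa_*$ and $\tau=(q-p)-(q_*-p_*)$. Then $\Gamma=\tau-m\beta\delta$, and so

$$0<m\beta\delta<\tau\le2m\beta\delta,\qquad\tau\le1.\tag{3.8}$$

*Step 3: The case $q\ge q_*$.* Put $t=q^{1/m}\ge a$. The variable $d_Q$ is non-negative, with mean $q$ and variance at most $\psi(q)$.

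We use the comparison of Bennett (1962). The quadratic that interpolates $e^{-x/\beta}$ at $0$, and doubly at $t^{m-1}$, is convex and lies above $e^{-x/\beta}$ on $[0,\infty)$. Hence $E_Qe^{-d_Q/\beta}$ is at most its value for the law with mass $t$ at $t^{m-1}$ and mass $1-t$ at $0$. By (3.5),

$$\kappa\le f(t):=\log\{1+(1-t)(e^Y-1)\}-(1-t)Y,\qquad Y=t^{m-1}/\beta.$$

The derivative $f'(t)$ has the sign of

$$m(1-t)Y+\frac{Y}{e^Y-1}-1.$$

This expression is at most zero at $t=a$, by (2.2). It decreases on $[a,1]$, because $a>1-1/m$. Thus $\kappa\le f(a)=\kappa_*$, contrary to (3.8).

*Step 4: The case $q<q_*$.* Put $\Delta=q_*-q>0$, so that $p_*-p=\Delta+\tau$. Let $S=\sum_{i\le m}\ell(X_i)$. Jensen's inequality on $B$ gives

$$E_{P^m}[S\mathbf 1_B]\le p\log(q/p)\le(w-1)p+e^{-w}q.$$

By symmetry the left side equals $mE_P[\ell\,d_P]$, which (3.4) evaluates. We obtain

$$m\beta\kappa+m(\beta-p)\kappa'\le(w-1)p+e^{-w}q.$$

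The starred pair gives equality, since there $S=w$ on its set $B$. Subtracting, and dropping the non-negative term $\tau m\kappa'$, we get

$$m\beta\delta+m(\beta-p_*)(\kappa'-\kappa'_*)+\Delta(m\kappa'+w-\eta)+\tau(w-1)\le0.\tag{3.9}$$

To bound the second term, apply Lemma 2.2(iii) to $x=\log r-\ell$. Under $Q$,

$$Ee^x=r,\qquad Exe^x=r(\log r+\kappa'),\qquad Ex=uy-\delta,\qquad\mathrm{Var}\,x=v.$$

For the starred pair $x\in\{0,y\}$, so equality holds there. Subtraction gives

$$r(\kappa'-\kappa'_*)\ge(A_1-1)\delta-A_2(v-v_*-2uy\delta+\delta^2).$$

We have $\beta^2v_*=\psi(q_*)$, so (3.2) and (3.5) give $m(v-v_*)\le y(1-2mu)\Delta/\beta$. By (3.8),

$$\delta\le\frac1{m\beta}=\frac{y}{ma^{m-1}}\le\frac{2y}3.$$

Using (2.3) and the bounds on $A_1$ and $A_2$, we conclude that

$$m(\beta-p_*)(\kappa'-\kappa'_*)\ge m\beta\delta\Big(\frac yz-\frac s3\Big)-\frac s2(1-2mu)\Delta.$$

Insert this in (3.9), and use $\tau\le2m\beta\delta$ when $w<1$. The result is

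$$m\beta\delta\Big[\min(1,2w-1)+\frac yz-\frac s3\Big]+\Delta\Big[m\kappa'+w-\eta-\frac s2+smu\Big]\le0.\tag{3.10}$$

The first bracket is positive by Lemma 2.2(ii). For the second, Pinsker's inequality and (2.1) give

$$m\kappa'\ge2(q-p)^2\ge2q_*^2\eta^2,\qquad smu=e^{-y}m(e^{w/m}-1)\ge(1-s)w+\frac{e^{-y}\eta^2}{2m}.$$

By Lemma 2.2(i), the second bracket is therefore at least

$$\eta^2\Big(2q_*^2+\frac{e^{-y}}{2m}-\frac23\Big).$$

This is positive in every case:

- If $m\ge3$, then $2q_*^2\ge2q_m^2\ge2(5/6)^6>2/3$.
- If $m=2$ and $y\le1$, then $2q_*^2+e^{-y}/4\ge2(3/4)^4+1/(4e)>2/3$.
- If $m=2$ and $y>1$, then (2.2) gives $a>0.79$, so $2q_*^2=2a^4>2/3$.

This contradicts (3.10). Hence (3.7) holds, and the theorem follows. □

## 4 Exponential Bounds for $G_n(\cdot)$

Put $N=2en/m$. We first turn an inequality such as (3.3) into a tail bound. Conditioning on the rare event is a device of Csiszár (1984). The comparison with product measures through the chain rule is familiar from finite de Finetti theorems; see Berta, Gavalakis and Kontoyiannis (2024).

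**Lemma 4.1** *Suppose that $\beta>0$ and that $\|Q^m-F^m\|\le\alpha+m\beta K(Q,F)$ for all $Q$. Let $U_n$, $n\ge m$, be the $U$-statistic whose kernel is the indicator of a symmetric set $B$. Then, for every $\epsilon$ and either sign,*

$$P\big(\pm(U_n-EU_n)\ge\epsilon\big)\le N^{1/(2\beta^2)}e^{-(n-m)\rho},\qquad\rho=\frac{\epsilon-\alpha}{m\beta}.$$

**Proof:** Taking complements, we need only treat the upper tail. We may assume that $\rho>0$ and that the event has probability $e^{-L}>0$.

Conditionally on the event, $X_1,\dots,X_n$ are exchangeable. Under this conditional law, let $Q_j$ be the law of $X_{j+1}$ given $X_1,\dots,X_j$, and put $\kappa_j=EK(Q_j,F)$. The chain rule gives $\sum_{j=0}^{n-1}\kappa_j=L$. Exchangeability and convexity show that $\kappa_j$ is non-decreasing.

For $j\le n-m$, let $R_j$ be the law of $(X_{j+1},\dots,X_{j+m})$ given $X_1,\dots,X_j$. All its marginals equal $Q_j$, so

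$$EK(R_j,Q_j^m)=\sum_{i=0}^{m-1}(\kappa_{j+i}-\kappa_j)\le(m-1)(\kappa_{j+m-1}-\kappa_j).$$

Also $ER_j(B)\ge F^m(B)+\epsilon$. The hypothesis and Pinsker's inequality give

$$\epsilon\le\alpha+m\beta\kappa_j+\sqrt{(m-1)(\kappa_{j+m-1}-\kappa_j)/2}.$$

Put $\delta_j=\rho-\kappa_j$ and $\gamma=2m^2\beta^2/(m-1)$. Whenever $\delta_j>0$, the last inequality gives $\delta_{j+m-1}\le\delta_j-\gamma\delta_j^2$. So, while $\delta_j$ stays positive, $1/\delta_j$ increases by at least $\gamma$ in every $m-1$ steps. Thus $\delta_j\le1/(\gamma i)$ for $j\ge i(m-1)$ and $i\ge1$. Summing over $j$,

$$n\rho-L\le(m-1)\rho+\frac{m-1}{\gamma}\sum_{i\le2n/m}\frac1i\le m\rho+\frac{\log N}{2\beta^2}.\qquad\square$$

**Theorem 4.1** *Let $m\ge2$ and $\epsilon\in(0,1)$, and let $y$ be the parameter in (2.1) for which $a^m-b^m=\epsilon$. For every $h$, $F$ and $n\ge m$,*

$$P(D_n\ge\epsilon)\le(2en/m)^{(1+2y)^2}\,e^{-(n-m)I_m(\epsilon)}.$$

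**Proof:** We may assume that $G$ is uniform on $[0,1]$. To see this, attach independent uniform variables $V_i$ to the observations and use the symmetric kernel

$$W=G(h-)+\{V_1+\dots+V_m\}\,\big(G(h)-G(h-)\big),$$

where the braces denote the fractional part. Then $W$ is uniform and $h=G^{-1}(W)$ almost surely, so the error for $h$ is at most the error for $W$.

Let $M=\lceil n/m\rceil$. By monotonicity, $D_n\le\max_{1\le j\le M}|G_n(j/M)-j/M|+1/M$. Apply Lemma 4.1 to these $2M\le N$ tails, at the level $\epsilon-1/M$. For any pair $(\alpha,\beta)$ as in the lemma, this gives

$$P(D_n\ge\epsilon)\le N^{(1+1/\beta)^2}\exp\Big\{-(n-m)\frac{\epsilon-\alpha}{m\beta}\Big\}.\tag{4.1}$$

By Theorem 3.2 we may take $\beta=a^{m-1}/y\ge1/(2y)$ and $\alpha=J_*(\beta)$. Then $(\epsilon-\alpha)/(m\beta)=I_m(\epsilon)$. □

In the next theorem the prefactor does not grow with $n$ when $n\epsilon^2$ is fixed.

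**Theorem 4.2** *There is an absolute constant $C$ such that, for all $n\ge m\ge2$, all $h$ and $F$, and all $\epsilon>0$,*

$$P(D_n\ge\epsilon)\le C\,(1+n\epsilon^2/m)^{C}\,e^{-c_mn\epsilon^2}.$$

*In particular, for each $c<c_m$ the probability is at most $C(m,c)\,e^{-cn\epsilon^2}$.*

**Proof:** Put $x=n\epsilon^2/m$. We may assume that $\epsilon\le1$, $x\ge1$ and $G$ is uniform. By Theorem 3.2,

$$\|Q^m-F^m\|\le\sqrt{K(Q,F)/c_m}\le\frac\epsilon2+\frac{K(Q,F)}{2c_m\epsilon}.$$

We may thus take $\alpha=\epsilon/2$ and $1/\beta=2mc_m\epsilon\le2e\epsilon$. If $n/m\le600x^3$, the result follows from (4.1).

Suppose that $n/m>600x^3$. Then $\epsilon^2\le(m/n)^{2/3}$, so $N^{1/(2\beta^2)}$ is bounded by an absolute constant. Put $\omega=\epsilon/x$ and $M=\lceil96x^2\rceil$. Lemma 4.1 gives, with an absolute constant $C'$,

$$P\big(|G_n(j/M)-j/M|\ge\epsilon-\omega\big)\le C'e^{-c_mn\epsilon^2}.\tag{4.2}$$

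Consider a cell with left end $t_0=j/M$, and let

$$O=\sup_{0\le t\le1/M}|G_n(t_0+t)-G_n(t_0)-t|.$$

By Hoeffding's representation, $G_n$ is an average of empirical distribution functions, each based on $\nu=\lfloor n/m\rfloor$ independent uniform variables. For one of these samples, let $Z_t$ count the points in $(t_0,t_0+t]$. Then $Y_t=(Z_t-\nu t)/(1-t)$ is a martingale. Jensen's inequality and Doob's $L^2$ inequality give, for $0<\theta\le1/2$,

$$Ee^{\theta\nu O}\le E\sup_{t\le1/M}e^{\theta|Y_t|}\le4Ee^{\theta|Y_{1/M}|}\le8e^{4\theta^2\nu/M}.$$

Take $\theta=M\omega/8$, which is at most $97/(8\sqrt{600})<1/2$. Since $\nu\omega^2\ge1/(2x)$,

$$P(O\ge\omega)\le8e^{-\nu M\omega^2/16}\le8e^{-3x}\le8e^{-c_mn\epsilon^2}.$$

Adding this bound and (4.2) over the $M$ cells completes the proof. □

## 5 Asymptotic Properties of $\tilde G_n(\cdot)$ and Other Consistent Estimators

The lower bound uses the change of measure of Bahadur (1960).

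**Theorem 5.1** *Let $h=\max(x_1,\dots,x_m)$. Let $\hat G_n$ be any estimator that is consistent at each $t$ under every continuous distribution on $[0,\infty)$. For every such distribution $F$ and every $\epsilon\in(0,1)$,*

$$\liminf_{n\to\infty}\frac1n\log P\Big(\sup_t|\hat G_n(t)-G(t)|\ge\epsilon\Big)\ge-I_m(\epsilon).$$

**Proof:** Take $\epsilon'\in(\epsilon,1)$, and let $(a,b)$ attain $I_m(\epsilon')$. Choose $t$ with $F(t)=b$. Let $F'$ have density, with respect to $F$, equal to $a/b$ on $[0,t]$ and $(1-a)/(1-b)$ on $(t,\infty)$.

Under $F'$ we have $\hat G_n(t)-G(t)\to a^m-b^m=\epsilon'$ in probability. So the event $\mathcal E_n=\{\hat G_n(t)-G(t)\ge\epsilon\}$ has $F'$-probability tending to one. By data processing,

$$n\,\mathrm{kl}(a,b)\ge P_{F'}(\mathcal E_n)\log\frac1{P_F(\mathcal E_n)}-\log2.$$

Divide by $n$, let $n\to\infty$, and then let $\epsilon'\downarrow\epsilon$. □

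**Remark 5.1** Theorems 4.1 and 5.1 together show that

$$\lim_{n\to\infty}\frac1n\log\sup_{h,F}P(D_n\ge\epsilon)=-I_m(\epsilon)\qquad(0<\epsilon<1).$$

Theorem 5.1 also shows that $c_m$ in Theorem 4.2 cannot be replaced by a larger number, even if $C$ may depend on $m$.

**Theorem 5.2** *Let $h\ge0$, let $G$ be continuous, and let $\lambda_n\to\infty$ be non-random. For $\epsilon\in(0,1)$, the estimator (1.1) satisfies*

$$\limsup_{n\to\infty}\frac1n\log P\Big(\sup_{t\ge0}|\tilde G_n(t)-G(t)|\ge\epsilon\Big)\le-I_m(\epsilon).$$

*If $h$ is the maximum and $F$ is continuous on $[0,\infty)$, the limit exists and equals $-I_m(\epsilon)$.*

**Proof:** Let $\tilde G$ be defined by (1.1) with $G$ in place of $G_n$. It is a distribution function that converges pointwise to the continuous $G$, so $b_n=\sup_{t\ge0}|\tilde G(t)-G(t)|\to0$. The Poisson weights sum to one, so $\sup_{t\ge0}|\tilde G_n(t)-G(t)|\le D_n+b_n$.

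The upper bound follows from Theorem 4.1 and the continuity of $I_m$. It implies that $\tilde G_n$ is consistent, and Theorem 5.1 then gives the last assertion. □

## 6 Examples

The decimal values below are numerical evaluations of (2.1) and (2.3). They are not used in any proof.

### 6.1 Interpoint Distances and Other Kernels of Degree Two

For $m=2$, the infimum in (1.2) is reached near $y=1.6$. There $a\approx0.895$, $b\approx0.632$, $\epsilon\approx0.401$ and $I_2(\epsilon)\approx0.179$. Every kernel in Example 1.1 therefore satisfies Theorem 4.2 with an exponent of about $1.114\,n\epsilon^2$. Blocking gives $n\epsilon^2$.

### 6.2 Parallel Systems

The table compares three coefficients of $n\epsilon^2/m$ for the kernel of Example 1.2.

| $m$ | Blocking | Best for all $\epsilon$: $mc_m$ | Limit as $\epsilon\to0$: $L_m$ |
|---|---|---|---|
| 2 | 2 | 2.23 | 2.37 |
| 3 | 2 | 2.27 | 2.49 |
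| large | 2 | 2.32 | 2.72 |

For $m=1$ all three coefficients equal $2$. For $m\ge2$ they are distinct, by Remark 2.1.

## 7 Summary and Concluding Remarks

For every degree $m\ge2$ and every error level $\epsilon\in(0,1)$, we have found the best exponent that can be guaranteed for the uniform error of $G_n$ over all kernels and distributions. For continuous $G$, the Poisson-smoothed estimator attains the same exponent with any non-random $\lambda_n\to\infty$. For a parallel system with continuous component lifetimes, no consistent estimator improves on it.

The exponents are sharp, but the polynomial factors have not been optimized. When $n\epsilon^2/m$ is small or moderate, the bound of Helmers, Janssen and Serfling (1988) may be numerically better. We do not know whether the factor in Theorem 4.2 can be replaced by a constant at the critical value $c_m$, as it can for $m=1$.
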